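# Dimension-Free Pointwise Expansions of Spectral Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a symmetric function on $\mathbb R^n$, and let $f\circ\lambda$ be the corresponding function of the eigenvalues of a real symmetric matrix. Fix one matrix $Y$ and put $\mu=\lambda(Y)$. Suppose that, for all $x$, the value $f(x)$ differs from a polynomial of degree at most $k$ by at most $M|x-\mu|^{k+1}$. We prove that $f(\lambda(X))$ then differs from a polynomial of degree at most $k$ by at most $C_kM\|X-Y\|^{k+1}$, in the Frobenius norm. The factor $C_k$ depends neither on $n$ nor on the gaps between the eigenvalues of $Y$, and $f$ need not be continuous away from the permutations of $\mu$. For $k=2$ we prove the analogous bound with an arbitrary modulus in the remainder. It follows that strong expansions of every order, and weak quadratic expansions, transfer to spectral functions of Hilbert–Schmidt operators.

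## 1 Introduction

A function $F$ of a real symmetric matrix is *spectral* if
$$F(UXU^T)=F(X)\quad\text{for every orthogonal } U.$$
Equivalently $F=f\circ\lambda$, where $\lambda(X)$ is the vector of eigenvalues and $f$ is invariant under permutations of its arguments. Lewis and Sendov [11, Theorem 4.1] proved that $F$ has a quadratic expansion at $Y$ exactly when $f$ has one at $\lambda(Y)$. Their theorem covers strong expansions, with remainder $O(\|H\|^3)$, and weak ones, with remainder $o(\|H\|^2)$. It does not compare the sizes of the two remainders. Its proof expands sums over blocks of eigenvalues, and those expansions deteriorate as the blocks approach one another.

Many other regularity properties pass from $f$ to $F$. This is known for twice differentiability [12], for the classes $C^k$ and $C^{k,\alpha}$ [1], [17], [16], for analyticity [18], and for ultradifferentiable classes [13]. Sendov [14] treats higher derivatives at matrices with distinct eigenvalues. Ding, Sarabi and Wang [5] treat twice epi-differentiability under a Lipschitz assumption.

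The closest quantitative result we know is due to Grabovsky, Hijab and Rivin [6, (13)]. In a fixed dimension, it bounds the $k$th derivative of $F$ by the supremum of that of $f$ over a ball. Such an estimate needs derivatives of $f$ on a whole region, whereas an expansion supplies them only at the permutations of one point. One can pass to a smooth function by Whitney's extension theorem [19], but the bounds obtained in this way grow with the dimension (see [4]).

We keep the one-point hypothesis and obtain a bound that is uniform in $n$ and $Y$. Theorem 4.1 says that if a polynomial $p$ of degree at most $k$ satisfies
$$|f(x)-p(x)|\le M|x-\lambda(Y)|^{k+1}\quad\text{for all }x,$$
then a polynomial $Q$ of degree at most $k$ satisfies
$$|F(X)-Q(X)|\le C_kM\|X-Y\|^{k+1}\quad\text{for all }X.$$
Corollary 4.5 is a local form. For fixed $n$ and $Y$, the mere existence of an expansion of order $k$ follows quickly from [18]; the new content is the uniform bound.

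For $k=2$, Theorem 5.1 allows any modulus in the remainder, so both halves of the Lewis–Sendov theorem become dimension-free. Theorem 6.1 extends both halves to Hilbert–Schmidt operators, whose eigenvalue gaps may have infimum zero. We do not know whether Theorem 5.1 has an analogue for $k\ge3$.

The proof of Theorem 4.1 diagonalizes $X$ by Brockett's double bracket flow [3], along which $F$ is constant. The derivative of $Q$ along this flow is a sum over graphs with at most $k+1$ edges. Each coefficient in the sum can be estimated using matrices of size at most $k+1$. The whole sum is then controlled by the rate at which the flow decreases $\|X-Y\|^{k+1}$.

## 2 Notation and definitions

We write $S^n$ for the real symmetric $n\times n$ matrices, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $|\cdot|$ for the Euclidean norm of a vector. The standard basis is $e^1,\dots,e^n$, and $[X,Y]=XY-YX$. The vector $\operatorname{diag}X$ is the diagonal of $X$, and $\operatorname{Diag}x$ is the diagonal matrix with diagonal $x$. The eigenvalue vector $\lambda(X)$ lies in the cone $\mathbb R^n_\downarrow$ of nonincreasing vectors. We use the inequalities of Hoffman–Wielandt and of Schur (see [2]):
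$$|\lambda(X)-\lambda(Y)|\le\|X-Y\|,\tag{1}$$
$$\langle c,\operatorname{diag}X\rangle\le\langle c,\lambda(X)\rangle\qquad(c\in\mathbb R^n_\downarrow).\tag{2}$$
For a fixed vector $\mu$ we put $d_{ij}=|\mu_i-\mu_j|$.

**Definition 2.1** *Let $k\ge1$. A real function $g$ on a Hilbert space has an **expansion of order $k$ at $z$ with constant $M$** if some continuous polynomial $p$ of degree at most $k$ satisfies*
$$|g(x)-p(x)|\le M|x-z|^{k+1}\quad\text{for all }x.$$
*It has a **strong expansion of order $k$** at $z$ if this holds near $z$ for some $M$. It has a **weak quadratic expansion** at $z$ if, for such a polynomial of degree at most two, $g(z)=p(z)$ and $g(x)-p(x)=o(|x-z|^2)$.*

In each case $p$ is unique. Hence, when $g$ is symmetric, $p$ is invariant under the permutations that fix $z$.

By restricting to lines, one sees that if a polynomial $q$ of degree at most $k$ is bounded by $K$ on a ball of radius $\delta$, then its homogeneous parts about the centre satisfy
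$$|q_j(h)|\le CK(|h|/\delta)^j.\tag{3}$$
Here and below, $C$ denotes a constant that depends only on $k$ and may change from line to line.

Divided differences are written $\varphi[s_0,\dots,s_l]$, with repeated nodes allowed. By the Hermite–Genocchi formula, such a difference is $1/l!$ times an average of $\varphi^{(l)}$.

## 3 Supporting results

This section proves the estimate that we need for small matrices. Some functions have an extra real variable $t$, on which permutations act trivially. The word *symmetric* refers to the other variables.

We use the following form of Hermite interpolation. Suppose derivatives up to a given order are prescribed on a finite permutation-invariant set, compatibly with permutations. Then a symmetric polynomial has these derivatives: take any interpolating polynomial and average it over the permutations.

The next identity is due to Jacobs [8]. We include its short proof.

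**Lemma 3.1** *If $\varphi(x)=\sum_\alpha a_\alpha x^\alpha$ is a symmetric polynomial on $\mathbb R^m$ and $X\in S^m$, then*
$$\varphi(\lambda(X))=\sum_\alpha a_\alpha\det\big((X^{\alpha_i})_{ij}\big)_{i,j=1}^m .$$

**Proof.** Write $X=U(\operatorname{Diag}\lambda)U^T$. The matrix in the determinant is the product of $(U_{ia}\lambda_a^{\alpha_i})_{i,a}$ and $U^T$. Its determinant is therefore
$$\det U\sum_\pi\operatorname{sgn}\pi\prod_iU_{i\pi(i)}\lambda_{\pi(i)}^{\alpha_i}.$$
Multiply by $a_\alpha$ and sum. By the symmetry of $\varphi$, the result is $(\det U)^2\varphi(\lambda)=\varphi(\lambda)$. ■

The divided differences of $s\mapsto s^a$ are complete homogeneous symmetric polynomials. Multiplying out a power therefore gives
$$\big((\operatorname{Diag}\nu+H)^a\big)_{ij}=\sum_{l\ge0}\ \sum_{i=i_0,i_1,\dots,i_l=j}(s^a)[\nu_{i_0},\dots,\nu_{i_l}]\,H_{i_0i_1}\cdots H_{i_{l-1}i_l}.$$
Substituting this in Lemma 3.1, we obtain
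$$\varphi(\lambda(\operatorname{Diag}\nu+H))=\sum_\pi\operatorname{sgn}\pi\sum_\gamma\varphi[\gamma]\,H^\gamma .\tag{4}$$
Here $\gamma=(\gamma_1,\dots,\gamma_m)$, and $\gamma_i$ is a walk in $\{1,\dots,m\}$ from $i$ to $\pi(i)$. Loops and walks of length zero are allowed. The monomial $H^\gamma$ is the product of the entries of $H$ along all the steps. The number $\varphi[\gamma]$ is obtained by taking, for each $i$, the divided difference in $x_i$ at the entries of $\nu$ visited by $\gamma_i$.

**Lemma 3.2** *Let $m\le k+1$ and $\nu\in\mathbb R^m_\downarrow$. Suppose a symmetric function $g$ on $\mathbb R^m\times\mathbb R$ has an expansion of order $k$ at $z_1=(\nu,0)$ with constant $M$ and polynomial $p$. Let $\varphi$ be a symmetric polynomial with $\varphi(z)-p(z)=O(|z-z_1|^{k+2})$. Then every coefficient of total degree $k+1$ of the polynomial*
$$(H,t)\mapsto\varphi(\lambda(\operatorname{Diag}\nu+H),t)$$
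*has absolute value at most $CM$.*

**Proof.** We first carry out Whitney's construction [19], using Shepard's weights [15]. Let $z_1,\dots,z_N$ be the distinct permutations of $z_1$, so $N\le(k+1)!$. By symmetry, for each $a$ there is a unique polynomial $p_a$ of degree at most $k$ with
$$|g(z)-p_a(z)|\le M|z-z_a|^{k+1}.$$
Put
$$w_a=|z-z_a|^{-2k-2},\qquad \theta_a=\frac{w_a}{\sum_bw_b},\qquad\psi=\sum_a\theta_ap_a .$$
After clearing denominators, $\theta_a$ is a rational function whose denominator has no real zero. Thus $\psi$ is smooth and symmetric, and $\psi-p=O(|z-z_1|^{2k+2})$.

We claim that
$$|\nabla^{k+1}\psi|\le CM\quad\text{everywhere.}\tag{5}$$
By continuity it suffices to consider $z\notin\{z_1,\dots,z_N\}$. Put $\delta_a=|z-z_a|$, and let $\delta=\delta_b$ be the smallest of these numbers. For $j\le k+1$ we have $|\nabla^jw_a|\le C\delta^{-j}w_a$ at $z$, and the same bound holds with $\sum_a w_a$ in place of $w_a$. The quotient rule gives
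$$|\nabla^j\theta_a(z)|\le C\delta^{-j}\theta_a(z)\le C\delta^{-j}(\delta/\delta_a)^{2k+2}.$$
On the ball of radius $\delta_a$ about $z$ we have $|p_a-p_b|\le2M(2\delta_a)^{k+1}$. By (3),
$$|\nabla^{k+1-j}(p_a-p_b)(z)|\le CM\delta_a^j.$$
Now $\nabla^{k+1}\psi=\nabla^{k+1}\sum_a\theta_a(p_a-p_b)$. Each term in the Leibniz formula is at most $CM(\delta/\delta_a)^{2k+2-j}\le CM$, which proves (5).

Choose a symmetric polynomial $\tilde\varphi$ that has the same derivatives as $\psi$, up to order $k+1$, on the grid $\{\nu_1,\dots,\nu_m\}^m\times\{0\}$. Then $\varphi-\tilde\varphi=O(|z-z_1|^{k+2})$. By (1), replacing $\varphi$ with $\tilde\varphi$ does not change the coefficients in question.

By (4), each of these coefficients is a sum of at most $C$ numbers
$$\pm\frac1{l!}\big(\partial_t^l\tilde\varphi(\cdot,0)\big)[\gamma],$$
where $\gamma$ has $k+1-l$ steps in total. These numbers depend only on derivatives of order at most $k+1$ on the grid, so we may compute them from $\psi$. The Hermite–Genocchi formula and (5) bound each of them by $CM$. ■

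## 4 Expansions of spectral functions

We can now state the main result.

**Theorem 4.1 (Dimension-Free Expansion)** *For every $k\ge1$ there is a constant $C_k$ with the following property. Let $n\ge1$, let $f:\mathbb R^n\to\mathbb R$ be symmetric, and let $Y\in S^n$.*

*If $f$ has an expansion of order $k$ at $\lambda(Y)$ with constant $M$, then $f\circ\lambda$ has an expansion of order $k$ at $Y$ with constant $C_kM$.*

*Conversely, if $f\circ\lambda$ has such an expansion at $Y$ with constant $M$, then $f$ has one at $\lambda(Y)$ with constant $M$.*

After an orthogonal conjugation we may assume $Y=\operatorname{Diag}\mu$ with $\mu\in\mathbb R^n_\downarrow$. The converse follows by restriction to diagonal matrices. For the direct statement, suppose that
$$|f(x)-p(x)|\le M|x-\mu|^{k+1}\quad\text{for all }x.\tag{6}$$

Since $p$ is invariant under the permutations fixing $\mu$, interpolation on the orbit of $\mu$ gives a symmetric polynomial $\varphi$ with $\varphi-p=O(|x-\mu|^{k+2})$. The function $\Phi=\varphi\circ\lambda$ is a polynomial. Write
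$$\Phi(Y+H)=\sum_{j\ge0}Q_j(H),\qquad Q(Y+H):=\sum_{j=0}^kQ_j(H),\tag{7}$$
where $Q_j$ is homogeneous of degree $j$. Since $\Phi(\operatorname{Diag}x)=\varphi(x)$, we have
$$Q(\operatorname{Diag}x)=p(x),\qquad Q_{k+1}(\operatorname{Diag}h)=0.\tag{8}$$
Also,
$$Q_j(UHU^T)=Q_j(H)\quad\text{for every orthogonal $U$ commuting with }Y.\tag{9}$$

Our aim is to bound $f\circ\lambda-Q$. We begin with the first omitted term, $Q_{k+1}$.

By a *graph* $\Gamma$ we mean a finite multiset of edges $\{i,j\}$ with $i\ne j$. Let $|\Gamma|$ be its number of edges, and put
$$H^\Gamma=\prod_{\{i,j\}\in\Gamma}H_{ij},\qquad\Delta(\Gamma)=\sum_{\{i,j\}\in\Gamma}d_{ij}^2 ,$$
counting multiplicities throughout. Call $\Gamma$ *even* if it is nonempty and all its vertices have even degree. Collecting the off-diagonal variables, we write
$$Q_{k+1}(H)=\sum_{|\Gamma|\le k+1}c_\Gamma(\operatorname{diag}H)\,H^\Gamma ,$$
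where $c_\Gamma$ is a homogeneous polynomial of degree $k+1-|\Gamma|$.

**Lemma 4.2** *The polynomial $c_\Gamma$ vanishes unless $\Gamma$ is even. For all $h\in\mathbb R^n$,*
$$|c_\Gamma(h)|\le CM|h|^{k+1-|\Gamma|}.$$

**Proof.** The first statement follows from (8), together with (9) for diagonal matrices $U$ with entries $\pm1$.

Let $\Gamma$ be even, and let $S$ be the set of vertices that meet its edges. Each has degree at least two, so $m=|S|\le|\Gamma|\le k+1$. Fix $h$. Write its restriction to the complement $S^c$ as $t_0v$, where $|v|\le1$ and $0\le t_0\le|h|$.

Let $\iota(x,t)\in\mathbb R^n$ be the vector equal to $x$ on $S$ and to $\mu_{S^c}+tv$ on $S^c$. Then
$$|\iota(x,t)-\mu|\le|(x-\mu_S,t)|.$$
Hence $f\circ\iota$, $p\circ\iota$ and $\varphi\circ\iota$ satisfy the hypotheses of Lemma 3.2 with $\nu=\mu_S$. For $K\in S^m$ we have
$$(\varphi\circ\iota)(\lambda(\operatorname{Diag}\mu_S+K),t)=\Phi\big(Y+(K\oplus t\operatorname{Diag}v)\big).$$
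The part of degree $k+1$ is $Q_{k+1}(K\oplus t\operatorname{Diag}v)$, and the coefficient of $K^\Gamma$ in it is $c_\Gamma(\operatorname{diag}K,tv)$. This is a homogeneous polynomial in at most $k+2$ variables, and by Lemma 3.2 its coefficients are bounded by $CM$. Evaluate it at $\operatorname{diag}K=h_S$ and $t=t_0$. ■

**Lemma 4.3** *For $2\le l\le k+1$ and $H\in S^n$,*
$$\sum_{\Gamma\text{ even},\ |\Gamma|=l}\Delta(\Gamma)\,|H^\Gamma|\le C\,\|[H,Y]\|^2\,\|H\|^{l-2}.$$

**Proof.** Put $\hat H=(|H_{ij}|)$ and $\hat W=(d_{ij}|H_{ij}|)$. Then $\|\hat H\|=\|H\|$ and $\|\hat W\|=\|[H,Y]\|$. The trace of a product of two or more matrices is bounded by the product of their Frobenius norms. Summing over the closed walks $\gamma$ of a given length $j\ge2$, we get
$$\sum_\gamma|H^\gamma|\le\operatorname{tr}\hat H^j\le\|H\|^j.\tag{10}$$

Let $d_1,\dots,d_j$ be the gaps along the steps of one such walk. Because the walk is closed, $d_a\le\sum_{b\ne a}d_b$. Therefore
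$$\Delta(\gamma)=\sum_ad_a^2\le\sum_{a\ne b}d_ad_b.$$
For fixed $a\neq b$, the sum of $d_ad_b|H^\gamma|$ over $\gamma$ is the trace of a product with two factors $\hat W$ and $j-2$ factors $\hat H$. Hence
$$\sum_\gamma\Delta(\gamma)|H^\gamma|\le j(j-1)\,\|[H,Y]\|^2\|H\|^{j-2}.\tag{11}$$

The edges of an even graph can be partitioned into closed walks of length at least two. Under such a partition, $\Delta$ is additive and $|H^\Gamma|$ is multiplicative. So the sum in the lemma is at most the corresponding sum over all tuples of closed walks with lengths $l_1,\dots,l_s\ge2$ adding up to $l$. Apply (11) to the walk that carries $\Delta$ and (10) to the others. The number of choices of the lengths and of that walk depends only on $l$. ■

**Lemma 4.4** *Let $X\in S^n$ and $W=[X,Y]$. Then*
$$\big|\langle\nabla Q(X),[X,W]\rangle\big|\le CM\,\|X-Y\|^{k-1}\|W\|^2 .$$

**Proof.** First let $W$ be any fixed skew-symmetric matrix. Differentiating $\Phi(e^{-sW}Xe^{sW})=\Phi(X)$ at $s=0$ gives $\langle\nabla\Phi(X),[X,W]\rangle=0$. Put $X=Y+H$ and compare the terms of degree $j$ in $H$:
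$$\langle\nabla Q_{j+1}(H),[Y,W]\rangle+\langle\nabla Q_j(H),[H,W]\rangle=0\qquad(j\ge0).$$
Adding these identities for $j=0,\dots,k$, we obtain
$$\langle\nabla Q(X),[X,W]\rangle=-\langle\nabla Q_{k+1}(H),[Y,W]\rangle .$$

Now take $W=[X,Y]=[H,Y]$. The matrix $-[Y,W]$ has entries $d_{ij}^2H_{ij}$. Differentiation in this direction leaves $\operatorname{diag}H$ fixed and multiplies $H^\Gamma$ by $\Delta(\Gamma)$. Therefore
$$\langle\nabla Q(X),[X,W]\rangle=\sum_\Gamma c_\Gamma(\operatorname{diag}H)\,\Delta(\Gamma)\,H^\Gamma .$$
Lemmas 4.2 and 4.3 give the bound. ■

**Proof of Theorem 4.1.** Given $X$, consider the double bracket flow
$$\dot X_t=[X_t,W_t],\qquad W_t=[X_t,Y],\qquad X_0=X.$$
The traces of all powers of $X_t$ are constant. Hence the solution exists for all time, is bounded, and satisfies $\lambda(X_t)=\lambda(X)$. For $r_t=\|X_t-Y\|$ we compute
$$\frac d{dt}r_t^2=-2\operatorname{tr}([X_t,W_t]Y)=-2\|W_t\|^2 .$$
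By Lemma 4.4 there is a constant $C_k\ge1$, depending only on $k$, such that
$$\Big|\frac d{dt}Q(X_t)\Big|\le-C_kM\,\frac d{dt}r_t^{k+1}.\tag{12}$$

Since $\int_0^\infty\|W_t\|^2dt<\infty$, there are times $t_j\to\infty$ along which $W_{t_j}\to0$ and $X_{t_j}$ converges to some $X_\infty$. This matrix commutes with $Y$. Thus $X_\infty=U(\operatorname{Diag}x)U^T$, where $U$ is orthogonal and commutes with $Y$, and $x$ is a permutation of $\lambda(X)$.

Put $r_\infty=\|X_\infty-Y\|=|x-\mu|$. By (8) and (9), $Q(X_\infty)=p(x)$. Using (6) and integrating (12), we conclude that
$$\begin{aligned}
|f(\lambda(X))-Q(X)|&\le|f(x)-p(x)|+|Q(X_\infty)-Q(X)|\\
&\le Mr_\infty^{k+1}+C_kM\big(r_0^{k+1}-r_\infty^{k+1}\big)\\
&\le C_kM\|X-Y\|^{k+1}.\qquad\blacksquare
\end{aligned}$$

**Corollary 4.5** *Let $f$ be symmetric and $\mu=\lambda(Y)$. Suppose that the inequality in (6), and the bound $|f(x)-f(\mu)|\le K$, hold for $|x-\mu|\le\delta$. Then a polynomial $Q$ of degree at most $k$ satisfies*
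$$|f(\lambda(X))-Q(X)|\le C\big(M+K\delta^{-k-1}\big)\|X-Y\|^{k+1}\quad\text{for }\|X-Y\|\le\delta .$$

**Proof.** Let $\tilde f(x)=f(x)$ if some permutation of $x$ lies within $\delta$ of $\mu$, and let $\tilde f(x)=f(\mu)$ otherwise. Then $\tilde f$ is symmetric and $|\tilde f-f(\mu)|\le K$ everywhere.

On the ball $|x-\mu|\le\delta$ we have $|p-f(\mu)|\le K+M\delta^{k+1}$. By (3), $\tilde f$ therefore satisfies (6) everywhere with the constant $C(M+K\delta^{-k-1})$. Apply Theorem 4.1 to $\tilde f$. By (1), $\tilde f(\lambda(X))=f(\lambda(X))$ when $\|X-Y\|\le\delta$. ■

The theorem also extends beyond symmetric matrices. A homogeneous polynomial $P$ of degree $n$ on a finite-dimensional real space is *hyperbolic* with respect to $e$ if $P(e)\ne0$ and $t\mapsto P(y-te)$ has only real roots for every $y$. Let $\lambda(y)\in\mathbb R^n_\downarrow$ list these roots. Complex Hermitian matrices and Euclidean Jordan algebras are examples, with $P$ the determinant.

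**Corollary 4.6** *In this setting, let a symmetric function $f$ have an expansion of order $k$ at $\lambda(y)$ with constant $M$. Then a polynomial $q$ of degree at most $k$ satisfies*
$$|f(\lambda(y+h))-q(h)|\le C_kM|\lambda(h)|^{k+1}\quad\text{for all }h.$$

**Proof.** With $\varphi$ as above, $\varphi(\lambda(y+h))$ is a polynomial in $h$. Let $q$ be its part of degree at most $k$.

The Lax conjecture, proved in [7], [10], states that a polynomial of degree $n$ on $\mathbb R^3$ which is hyperbolic with respect to $(1,0,0)$, and equals $1$ there, has the form $\det(rI+sY+tH)$ with $Y,H\in S^n$. For fixed $h$, apply this to $P(re+sy+th)/P(e)$. We get $\lambda(sy+th)=\lambda(sY+tH)$ for all $s,t$. Hence $q(h)=Q(Y+H)$ and $|\lambda(h)|=\|H\|$, and Theorem 4.1 applies. ■

## 5 Weak quadratic expansions

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(s)/s$ is nonincreasing and $\omega(s)\to0$ as $s\downarrow0$. We put $\omega(0)=0$. In this section all constants $C$ are absolute.

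Given $\mu,g\in\mathbb R^n$ and $B\in S^n$, define for $i\ne j$
$$\beta_{ij}=\tfrac12(B_{ii}+B_{jj})-B_{ij},\qquad G_{ij}=\begin{cases}\dfrac{g_i-g_j}{\mu_i-\mu_j},&\mu_i\ne\mu_j,\\[2mm]\beta_{ij},&\mu_i=\mu_j.\end{cases}$$

**Theorem 5.1** *Let $f$ be symmetric, let $\mu\in\mathbb R^n_\downarrow$ and $Y=\operatorname{Diag}\mu$, and let $\omega$ be a modulus. Suppose that the polynomial $p(\mu+h)=f(\mu)+\langle g,h\rangle+\frac12\langle h,Bh\rangle$ satisfies*
$$|f(\mu+h)-p(\mu+h)|\le\omega(|h|)\,|h|^2\quad\text{for all }h.$$
*Then, with an absolute constant $C$, for all $H\in S^n$,*
$$\Big|f(\lambda(Y+H))-p(\mu+\operatorname{diag}H)-\frac12\sum_{i\ne j}G_{ij}H_{ij}^2\Big|\le C\,\omega(\|H\|)\,\|H\|^2 .$$

The quadratic polynomial here is the one found in [11]; the estimate of the remainder is what we add.

We may assume $n\ge2$ and $r=\|H\|>0$. Replace $f$ by $f(r\,\cdot)/(r^2\omega(r))$, and divide $\mu$ and $H$ by $r$. Since $\omega(rs)\le(1+s)\omega(r)$, we are reduced to the case
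$$\|H\|=1,\qquad|f(\mu+h)-p(\mu+h)|\le|h|^2+|h|^3,\tag{13}$$
in which we must bound the error by an absolute constant. The polynomial $p$ is still invariant under the permutations fixing $\mu$.

We adapt the decomposition of the Hessian in [11, Lemma 4.8] so that it also respects eigenvalues that are nearly equal. For each $i$, choose $i'\ne i$ minimizing $d_{ii'}$, and put
$$b_i=\beta_{ii'},\qquad A=B-\operatorname{Diag}b .$$
If $i\ne j$ and $\mu_i=\mu_j$, invariance gives $g_i=g_j$ and $b_i=b_j=\beta_{ij}$.

**Lemma 5.2** *Under (13), the following hold.*

*(i) $|b_i-\beta_{ij}|+|b_i-G_{ij}|+|b_i-b_j|\le C(1+d_{ij})$ for $i\ne j$.*

*(ii) $\|(I-P)A\|_{\rm op}\le C(1+|P\mu-\mu|)$ for every permutation matrix $P$ that is a product of disjoint transpositions.*

**Proof.** Let $P$ be any permutation matrix and put $R=1+|P\mu-\mu|$. By symmetry and (13), $|p(Px)-p(x)|\le CR^3$ for $|x-\mu|\le R$. Applying (3) to the quadratic part gives
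$$\|P^TBP-B\|_{\rm op}\le C(1+|P\mu-\mu|).\tag{14}$$

(i) Put $u_{ij}=(e^i-e^j)/\sqrt2$, so that $\beta_{ij}=\langle u_{ij},Bu_{ij}\rangle$. If $j\ne i'$, the transposition of $j$ and $i'$ carries $u_{ij}$ to $u_{ii'}$, and $d_{ji'}\le2d_{ij}$. So (14) gives $|b_i-\beta_{ij}|\le C(1+d_{ij})$. Exchanging $i$ and $j$ gives the bound for $|b_i-b_j|$.

If $\mu_i\ne\mu_j$ and $P$ transposes $i$ and $j$, then
$$p(P\mu)-f(P\mu)=p(P\mu)-f(\mu)=d_{ij}^2(\beta_{ij}-G_{ij}).$$
By (13), $|\beta_{ij}-G_{ij}|\le C(1+d_{ij})$.

(ii) For each pair $e=\{i,j\}$ transposed by $P$, let $\pi_e=u_{ij}u_{ij}^T$. For a set $E$ of these pairs put $\Pi_E=\sum_{e\in E}\pi_e$, and let $\Pi=(I-P)/2$ be the full sum.

The matrix $I-2\Pi_E$ is a permutation matrix that moves $\mu$ no farther than $P$ does. By (14), the matrix
$$T_E:=\Pi_EB(I-\Pi_E)=[\Pi_E,B](I-\Pi_E)$$
has operator norm at most $CR$. Let $\bar T$ be the average of $T_E$ over all sets $E$. Since $\pi_eB\pi_e=\beta_e\pi_e$, we find
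$$4\bar T=2\Pi B-\Pi B\Pi-\sum_e\beta_e\pi_e .$$
Consequently
$$\Pi A=4\bar T-\Pi B(I-\Pi)+\sum_e\pi_e(\beta_eI-\operatorname{Diag}b).$$
The first two terms have operator norm at most $CR$. The last sum is block diagonal with blocks of size two, and by (i) each block has operator norm at most $CR$. ■

**Lemma 5.3** *Suppose $w\in\mathbb R^n$ satisfies $|(I-P)w|\le K(1+|P\mu-\mu|)$ for every product $P$ of disjoint transpositions. If $\|X-Y\|\le1$, then*
$$|\langle w,\lambda(X)-\operatorname{diag}X\rangle|\le5K.$$

**Proof.** We may take $K=1$. Call a pair $\{i,j\}$ *bad* if $|w_i-w_j|>2d_{ij}$. Select disjoint bad pairs greedily, always taking an available pair with the largest $|w_i-w_j|$. Let $P$ transpose the selected pairs, and put $\rho_i=|((I-P)w)_i|$. Then $|P\mu-\mu|\le|\rho|/2$, so the hypothesis gives $|\rho|\le2$.

Every bad pair meets a selected pair whose difference is at least as large. Hence
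$$|w_i-w_j|\le2d_{ij}+\rho_i+\rho_j\quad\text{for all }i,j.$$
As in McShane's extension formula, define $v_i=\min_j(w_j+\rho_j+2d_{ij})$. Then $|v_i-w_i|\le\rho_i$ and $|v_i-v_j|\le2d_{ij}$.

Put $\xi=\lambda(X)-\operatorname{diag}X$. By (1), $|\xi|\le2$, so $|\langle w-v,\xi\rangle|\le4$. Both vectors $2\mu\pm v$ are nonincreasing, so (2) gives
$$|\langle v,\xi\rangle|\le2\langle\mu,\xi\rangle=\|X-Y\|^2-|\lambda(X)-\mu|^2\le1.\qquad\blacksquare$$

The next lemma is a variant of the classical second-order trace estimates (compare [9]).

**Lemma 5.4** *Let $\phi\in C^2(\mathbb R)$ satisfy $|\phi''(s)-\phi''(t)|\le K(1+|s-t|)$. If $X=Y+H$ and $\|H\|\le1$, then*
$$\Big|\operatorname{tr}\phi(X)-\operatorname{tr}\phi(Y)-\sum_i\phi'(\mu_i)H_{ii}-\frac12\sum_{i,j}\phi'[\mu_i,\mu_j]H_{ij}^2\Big|\le6K .$$

**Proof.** Put $\kappa_i(s)=\phi[\mu_i,\mu_i,s]$. Since $(X-\mu_iI)e^i=He^i$, Taylor's formula gives
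$$\phi(X)_{ii}=\phi(\mu_i)+\phi'(\mu_i)H_{ii}+\langle He^i,\kappa_i(X)He^i\rangle .$$
Also $\kappa_i(\mu_j)+\kappa_j(\mu_i)=\phi'[\mu_i,\mu_j]$. The expression to be bounded is therefore
$$\sum_i\langle He^i,(\kappa_i(X)-\kappa_i(Y))He^i\rangle .$$

By the Hermite–Genocchi formula, $|\kappa_i(s)-\kappa_i(t)|\le K(1+|s-t|)$. Let $\ell$ be the piecewise linear interpolant of $\kappa_i$ at the integers. It is $2K$-Lipschitz, and $|\kappa_i-\ell|\le2K$.

If $u^a$ are orthonormal eigenvectors of $X$, then
$$\langle u^a,(\ell(X)-\ell(Y))e^j\rangle=\big(\ell(\lambda_a(X))-\ell(\mu_j)\big)\langle u^a,e^j\rangle.$$
Comparing with the same identity for $X-Y$ shows that $\|\ell(X)-\ell(Y)\|\le2K\|H\|$. Thus $\|\kappa_i(X)-\kappa_i(Y)\|_{\rm op}\le6K$. Since $\sum_i|He^i|^2\le1$, the lemma follows. ■

**Proof of Theorem 5.1.** Assume (13). Choose $\phi\in C^2(\mathbb R)$ with $\phi'(\mu_i)=g_i$ and $\phi''(\mu_i)=b_i$, such that $\phi'$ is cubic between consecutive distinct entries of $\mu$ and affine outside their range.

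For consecutive values $\mu_i<\mu_j$, with $d=d_{ij}$ and $0\le\tau\le1$,
$$\phi''(\mu_i+\tau d)=G_{ij}+(b_i-G_{ij})(1-4\tau+3\tau^2)+(b_j-G_{ij})(3\tau^2-2\tau).$$
By Lemma 5.2(i), on this interval
$$|\phi''(s)-\phi''(t)|\le C(1+d)\frac{|s-t|}{d}\le C(1+|s-t|).$$
If $s$ and $t$ lie in different intervals, pass through the first and last entries of $\mu$ between them, and compare these two entries by Lemma 5.2(i). So $\phi$ satisfies the hypothesis of Lemma 5.4 with an absolute constant.

Put $X=Y+H$, $y=\lambda(X)-\mu$ and $h=\operatorname{diag}H$. Then $|y|\le1$ and $|h|\le1$. Below, $O(1)$ denotes a quantity bounded by an absolute constant. By (13),
$$f(\lambda(X))=f(\mu)+\Big(\langle g,y\rangle+\frac12\sum_ib_iy_i^2\Big)+\frac12\langle y,Ay\rangle+O(1).$$
By Taylor's formula in each coordinate, the bracket equals $\operatorname{tr}\phi(X)-\operatorname{tr}\phi(Y)+O(1)$. By Lemma 5.4, this is
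$$\langle g,h\rangle+\frac12\sum_ib_ih_i^2+\frac12\sum_{i\ne j}G_{ij}H_{ij}^2+O(1).$$
Finally, Lemma 5.2(ii) allows us to apply Lemma 5.3 to $w=A(y+h)$, which gives
$$\langle y,Ay\rangle-\langle h,Ah\rangle=\langle w,\lambda(X)-\operatorname{diag}X\rangle=O(1).$$
Since $B=A+\operatorname{Diag}b$, the theorem follows. ■

## 6 Hilbert–Schmidt operators

Let $\mathcal S$ be the Hilbert space of self-adjoint Hilbert–Schmidt operators on real $\ell^2$. We say that $x\in\ell^2$ *lists* $X\in\mathcal S$ if the nonzero entries of $x$ are the nonzero eigenvalues of $X$, with multiplicities. Call $F:\mathcal S\to\mathbb R$ *spectral* if $F(X)$ depends only on these eigenvalues and their multiplicities. Then $f(x):=F(\operatorname{Diag}x)$ satisfies $F(X)=f(x)$ whenever $x$ lists $X$.

Every $Y\in\mathcal S$ has the form $\operatorname{Diag}\mu$ in a suitable orthonormal basis.

**Theorem 6.1** *Let $F$ be spectral on $\mathcal S$ and let $Y=\operatorname{Diag}\mu$.*

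*(i) If $f$ has an expansion of order $k$ at $\mu$ with constant $M$, then $F$ has one at $Y$ with constant $(C_k+2)M$.*

*(ii) $F$ has a strong expansion of order $k$ at $Y$ if and only if $f$ has one at $\mu$.*

*(iii) $F$ has a weak quadratic expansion at $Y$ if and only if $f$ has one at $\mu$.*

Since $F$ may be discontinuous, the passage to the limit requires some care.

**Lemma 6.2** *If $x'$ lists $X'$, then for every $X\in\mathcal S$ and $\varepsilon>0$ some $x$ lists $X$ with $|x-x'|\le\|X-X'\|+\varepsilon$.*

**Proof.** Let $\Lambda(X)\in\ell^2\oplus\ell^2$ consist of the positive and the negative eigenvalues, each ordered by decreasing absolute value and padded with zeros if necessary. The map $\Lambda$ is $1$-Lipschitz. For operators of finite rank this is (1) in a sufficiently large dimension, and the general case follows by truncating spectral decompositions.

Replace all but finitely many entries of $x'$ by zero, obtaining $x''$ with $|x''-x'|\le\varepsilon/2$. Let $X''$ be the corresponding spectral truncation of $X'$. The sequences $\Lambda(X'')$ and $x''$ have the same nonzero entries and infinitely many zeros, so a bijection of index sets carries the first to the second. Let $x$ be the image of $\Lambda(X)$ under this bijection. Then
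$$|x-x'|\le\|X-X''\|+\varepsilon/2\le\|X-X'\|+\varepsilon.\qquad\blacksquare$$

**Proof of Theorem 6.1.** Suppose first that $|f(x)-p(x)|\le R(|x-\mu|)$ on all of $\ell^2$, where either $R(s)=Ms^{k+1}$, or $k=2$ and $R(s)=\omega(s)s^2$ for a modulus $\omega$. In both cases $R$ is continuous and nondecreasing. Let $C'$ be the constant in Theorem 4.1 or Theorem 5.1, respectively.

Embed $S^n$ in $\mathcal S$ as the upper left corner, and freeze the coordinates of $x$ beyond the $n$th at those of $\mu$. The finite-dimensional theorems give polynomials $q_n$ of degree at most $k$ with
$$|F(Y+H)-q_n(H)|\le C'R(\|H\|)\qquad(H\in S^n).$$
By uniqueness, $q_{n+1}$ extends $q_n$. By Lemma 6.2, $F(Y+H)$ is bounded for $\|H\|\le1$, so the $q_n$ are uniformly bounded on the unit ball. By (3) and polarization, they extend to one continuous polynomial $q$ on $\mathcal S$.

Let $H\in\mathcal S$, and let $H_n\to H$ be its upper left corners. By Lemma 6.2 we can choose $x^n$ listing $Y+H_n$ and $y^n$ listing $Y+H$ with
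$$|x^n-\mu|\le\|H\|+1/n,\qquad|y^n-x^n|\to0.$$
Then
$$|F(Y+H)-F(Y+H_n)|\le R(|y^n-\mu|)+|p(y^n)-p(x^n)|+R(|x^n-\mu|).$$
The polynomial $p$ is uniformly continuous on bounded sets, so the upper limit of the right side is at most $2R(\|H\|)$. Hence
$$|F(Y+H)-q(H)|\le(C'+2)R(\|H\|).\tag{15}$$
This proves (i).

Now let $f$ have a strong or a weak expansion at $\mu$, and choose $\delta>0$ so that $f$ is bounded on the ball $|x-\mu|<\delta$. Redefine $F(X)$ to be $F(Y)$ whenever no point of this ball lists $X$. The new function is spectral and bounded. By Lemma 6.2 it is unchanged near $Y$, and $f$ is unchanged near $\mu$.

In the strong case, (i) now applies. In the weak case, the function
$$\eta(t)=\sup_{0<|h|\le t}\frac{|f(\mu+h)-p(\mu+h)|}{|h|^2}$$
is bounded and tends to zero as $t\downarrow0$. So
$$\omega(s)=s+\sup_{t>0}\eta(t)\min(1,s/t)$$
is a modulus with $\omega\ge\eta$, and (15) applies.

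The reverse implications in (ii) and (iii) follow by restriction to diagonal operators. ■

## 7 Examples

**Example 7.1** The factor $C_2$ in Theorem 4.1 must exceed $5/4$. On $\mathbb R^2$ use the coordinates $t=(x_1+x_2)/\sqrt2$ and $\rho=(x_1-x_2)/\sqrt2$, and let $\mu$ be the point $(t,\rho)=(0,1)$. Put
$$a_\pm=\big(t^2+(\rho\mp1)^2\big)^{3/2},\qquad p=3\sqrt3\,t\rho,\qquad f=\min\{p+a_+,\,-p+a_-\}.$$
The function $f$ is even in $\rho$, hence symmetric. By convexity and the inequality of arithmetic and geometric means,
$$a_++a_-\ge2(t^2+\rho^2+1)^{3/2}\ge2|p|.$$
It follows that $|f-p|\le a_+=|x-\mu|^3$ everywhere, so $M=1$. Near $\mu$ we have $f=p+a_+$.

Take
$$H=\frac s{\sqrt2}\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad s>0.$$
Then $\|H\|=\sqrt2\,s$, and $\lambda(Y+H)$ has coordinates $(s,\sqrt{1+s^2})$. Thus
$$f(\lambda(Y+H))=3\sqrt3\,s+\Big(1+\frac{3\sqrt3}2\Big)s^3+O(s^4).$$
Letting $s\downarrow0$, we obtain $C_2\ge(2+3\sqrt3)/(4\sqrt2)>5/4$.

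**Example 7.2** The term $K\delta^{-k-1}$ in Corollary 4.5 cannot be dropped. Let $k=2$, $f(x)=\max(x_1,x_2)$ and $\mu=(d,0)$ with $d>0$. The function $f$ is linear on the ball of radius $\delta=d/\sqrt2$ about $\mu$, so we may take $M=0$ and $K=\delta$.

The cubic term in the expansion of $\lambda_1(Y+H)$ is
$$\frac{H_{12}^2(H_{22}-H_{11})}{d^2}.$$
Its coefficient has the same order as $K\delta^{-3}=2/d^2$.
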